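# Non-Uniform Language Generation with Replay and a Validity Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In *language generation in the limit* (Kleinberg & Mullainathan, 2024), an algorithm reads examples from an unknown language and must eventually produce new members of it. Generation is *non-uniform* if the number of distinct examples needed depends only on the language. Racca, Valko, and Sanyal (2026) allowed the adversary to *replay* the algorithm's outputs, and Anonymous (2026) characterized the collections that remain non-uniformly generatable. We extend that characterization to every lower bound on the amount of valid data. Suppose that at least $g(q)$ of the first $q$ distinct inputs belong to the target, so that $g=0$ is the original model. There are exactly two cases. For bounded $g$, the known criterion applies. For unbounded $g$, however slowly it grows, an arbitrary collection is non-uniformly generatable with replay if and only if it is so without replay. We also give matching bounds on the cost. When any fixed fraction $\alpha\in(0,1)$ of the inputs is valid, a language that needed $k$ examples can require an exponential tower of height $\Theta(k)$, and this always suffices. A randomized algorithm needs only $O(k)$ inputs, for every positive failure probability.

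## 1 Introduction

A generative model that is trained on its own outputs may learn from its own errors. We ask how much valid data is needed to prevent this, using the framework of Kleinberg & Mullainathan (2024). An adversary selects a target $L$ from a known collection $\mathcal C$ of infinite languages and reveals its strings one at a time. After each string the algorithm produces an output, and from some point on the outputs must be unseen members of $L$.

Li, Raman, and Tewari (2025) call generation *non-uniform* if correctness begins after $d(L)$ distinct inputs, regardless of which inputs are shown. They characterized this property through closure dimension. Every countable collection has it (Li, Raman, and Tewari, 2025; Charikar & Pabbaraju, 2025).

In the *replay* model of Racca, Valko, and Sanyal (2026), any earlier output may return as an input, whether or not it belongs to $L$. They proved that replay can make non-uniform generation impossible, even for a countable collection. Anonymous (2026) then found the exact criterion: one must be able to add finitely many strings to each language so that all sufficiently large samples from each target have infinite enlarged closure.

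Both impossibility arguments use an adversary that shows a finite sample and then only replays. Such an adversary may supply just finitely many valid strings in the whole interaction. These arguments therefore leave open what happens when half of the inputs are valid, or $\sqrt q$ of the first $q$, or any other growing number.

### 1.1 Our Results

We characterize non-uniform generation under replay for every *guarantee* $g$, meaning that at least $g(q)$ of the first $q$ distinct inputs lie in the target. The algorithm knows $g$ but is not told which inputs are valid.

**Characterizing non-uniform generation.** A valid input may itself be a replay. The adversary can therefore meet the guarantee while returning nothing but the algorithm's outputs after a short initial sample, so discarding replays does not solve the problem. We choose the outputs so that any sufficiently rich valid subset of them forces all later outputs to be valid. The algorithm never has to identify this subset.

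**Informal theorem** (Theorem 3.2). *Let $\mathcal C$ be any collection, countable or not. If $g$ is bounded, generation is possible exactly when $\mathcal C$ satisfies the criterion of Anonymous (2026). If $g$ is unbounded, generation is possible exactly when $\mathcal C$ is non-uniformly generatable without replay.*

The bounded case follows from the earlier theorem by a short reduction. The new content is the unbounded case.

**Bounding sample thresholds.** Although replay leaves the class of generatable collections unchanged in the unbounded case, it can greatly delay correctness.

**Informal theorem** (Theorems 3.2 and 4.1). *Let $g(q)=\lceil\alpha q\rceil$ with $0<\alpha<1$. Thresholds $d(L)$ achievable without replay can be replaced by towers of height $O(d(L))$. For one collection, every deterministic algorithm needs a tower of height $\Omega(k)$ on some language with $d(L)\le k$, for all large $k$.*

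Thus a tower can be necessary even if 99% of the inputs are valid. We prove matching bounds of this kind for every unbounded $g$ with $\limsup g(q)/q<1$.

**Extensions.** Appendix A gives a randomized algorithm that faces the original, unrestricted replay adversary. With probability at least $1-\delta$, it is correct in every round in which an $\alpha$-fraction of the inputs is valid and at least $9d(L)/\alpha^2$ distinct inputs have arrived. This bound does not depend on $\delta>0$, and an analogous bound holds for every unbounded $g$. Section 5 shows that deterministic algorithms can likewise rely on the current round alone for countable collections, but not for all uncountable ones.

### 1.2 Other Related Work

X. Li, Han, Jiang, and Gao (2026) characterized generation in the limit without replay. S. Li and P. Zhang (2026) characterized proper generation under replay for finite collections. Finite external noise was studied by Raman & Raman (2025), Bai, Panigrahi, and Zhang (2026), and A. Li and I. Zhang (2026). Mehrotra et al. (2026) showed that all countable collections tolerate infinite external noise in the limit exactly when its frequency tends to zero. With replay, we can allow the frequency of invalid inputs to tend to one. For Gaussian estimation, Turgeman & Tirer (2026) determined when a vanishing share of real data prevents model collapse.

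Our proofs use several earlier ideas. The initial repetition of $x_1$, the set of inputs that cannot be replays, and the sample-then-replay adversary come from Racca, Valko, and Sanyal (2026). Forming a new sample from closures of old samples appears in Lemma 3.2 of A. Li and I. Zhang (2026). The quadratic potential in Lemma 4.3 is that of Blackwell (1956).

## 2 Preliminaries

The universe $U$ is countably infinite, a language is an infinite subset of $U$, and $\mathcal C$ is a nonempty collection of languages. We write $\mathbb N=\{1,2,\dots\}$ and let $f^{(i)}$ denote the $i$-th iterate of $f$. An empty intersection equals $U$. Algorithms are arbitrary functions of the input sequence, and are deterministic unless stated otherwise.

**Generation under replay.** The adversary fixes a target $L\in\mathcal C$. In round $t$ it supplies $x_t\in L\cup\{o_1,\dots,o_{t-1}\}$, and the algorithm outputs $o_t$. Put
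$$S_t=\{x_1,\dots,x_t\},\qquad q_t=|S_t|,\qquad v_t=|S_t\cap L|.$$
Strings of $L$ are *valid*, and $o_t$ is *correct* if $o_t\in L\setminus S_t$. An input is *fresh* if the algorithm has not output it before. The set $A_t$ of fresh inputs through round $t$ is known to the algorithm and satisfies
$$x_1\in A_t\subseteq L,\qquad S_t\subseteq A_t\cup\{o_1,\dots,o_{t-1}\}.$$

**Definition 2.1.** A *guarantee* is a nondecreasing function $g:\mathbb N\to\mathbb N\cup\{0\}$ with $g(q)\le q$. A *profile* $d:\mathcal C\to\mathbb N$ is *$g$-achievable* if one algorithm, for every target $L$ and every replay adversary, is correct in each round $t$ such that
$$q_t\ge d(L)\qquad\text{and}\qquad v_s\ge g(q_s)\ \text{ for all } s\le t.$$
The collection is *$g$-generatable* if some profile is $g$-achievable.

Non-uniform generation under unrestricted replay is the case $g=0$.

**Theorem 2.2** (Anonymous, 2026, Theorem 3.2). *A collection $\mathcal C$ is $0$-generatable if and only if it satisfies the following condition.*

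**(E)** *There are finite sets $E_H\subseteq U\setminus H$ for $H\in\mathcal C$ and integers $n_L$ for $L\in\mathcal C$ such that $\bigcap_{H\in\mathcal C:\,S\subseteq H}(H\cup E_H)$ is infinite for every finite $S\subseteq L$ with $|S|\ge n_L$.*

For an unbounded guarantee, define
$$\phi(n)=\min\{q:g(q)>2n\},\qquad \Phi(n)=\phi^{(n+1)}(n).$$
Both functions are nondecreasing, with $\phi(n)>2n$ and $\Phi(n)\ge 2^{n+1}n\ge4n$. If $g(q)=\lceil\alpha q\rceil$, then $\phi(n)\le3n/\alpha$. If $g(q)=\lceil q^\beta\rceil$ with $0<\beta<1$, then $\phi$ grows polynomially. In both cases $\Phi^{(k)}(3)$ is a tower of twos of height $\Theta(k)$.

**Certificates and closure.** Fix a profile $d$. A nonempty finite set $T$ *certifies* $H\in\mathcal C$ if $T\subseteq H$ and $d(H)\le|T|$. Let $\langle T\rangle$ be the intersection of all languages certified by $T$. Note that $T\subseteq\langle T\rangle$.

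We call $d$ *achievable without replay* if some algorithm is correct whenever $S_t\subseteq L$ and $q_t\ge d(L)$. The following is the closure criterion of Li, Raman, and Tewari (2025), in a form equivalent to Proposition A.1 of Anonymous (2026).

**Lemma 2.3.** *A profile is achievable without replay if and only if $\langle T\rangle$ is infinite for every nonempty finite $T$.*

*Proof.* If all these sets are infinite, output a member of $\langle S_t\rangle\setminus S_t$. If some $\langle T\rangle$ is finite, present all of its elements. This is legal for every language certified by $T$ and reaches its threshold. The output would have to lie in all these languages and outside their intersection. □

Write $T\preceq T'$ if $|T|\le|T'|$ and $T'\subseteq\langle T\rangle$. Directly from the definitions,
$$T\preceq T'\ \Longrightarrow\ T'\text{ certifies every language that }T\text{ certifies}.\tag{1}$$
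In particular $\langle T'\rangle\subseteq\langle T\rangle$, so $\preceq$ is transitive.

## 3 Characterizing Non-Uniform Generation

We begin with the separating collection of Racca, Valko, and Sanyal (2026), where the effect of a guarantee is easy to see.

**Example 3.1.** Let $\mathcal C$ consist of $\mathbb N$ and the languages $L_n=\{1,\dots,n\}\cup\mathbb Z_{<0}$. This collection is not $0$-generatable. Consider the algorithm that outputs unseen positive integers until a negative input appears, and unseen negative integers afterwards. It is always correct for $\mathbb N$. For $L_n$, the guarantee forces a negative input by the time $g(q_t)>n$. Hence $\mathcal C$ is $g$-generatable for every unbounded $g$.

Here the guarantee forces a revealing fresh input. In general, many candidate languages may each contain most of the outputs while omitting different ones, and no further fresh input need arrive. The conclusion of the example nevertheless holds in general.

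**Theorem 3.2.** *Let $\mathcal C$ be any collection and $g$ any guarantee.*

*(a) If $g$ is bounded, then $\mathcal C$ is $g$-generatable if and only if it satisfies* (E).

*(b) If $g$ is unbounded, then $\mathcal C$ is $g$-generatable if and only if some profile $d$ makes every $\langle T\rangle$ infinite, that is, if and only if $\mathcal C$ is non-uniformly generatable without replay. For every such $d$, the profile*
$$L\longmapsto\Phi^{(8d(L))}(3)$$
*is $g$-achievable.*

To see the idea, suppose that two valid strings certify the target. Divide the outputs into runs so long that the guarantee forces a valid string in each run. Assign to each string of the first run a later run of its own. Some valid string of the first run then has a valid partner in its assigned run. We cannot tell which pair this is. However, if all the pairs form a chain under $\preceq$, then the last pair certifies the target by (1). The next lemma constructs such a chain for certificates of any size.

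**Lemma 3.3.** *Let $d$ be achievable without replay and let $g$ be unbounded. Let $T\ne\varnothing$ and $F$ be finite sets, and let $k\ge|T|$ and $c\ge1$ be integers. There are distinct strings $z_1,\dots,z_n\in\langle T\rangle\setminus F$, with $1\le n\le\Phi^{(k)}(c)$, and a $k$-element set $T'\succeq T$ that certifies every $H\in\mathcal C$ satisfying $d(H)\le k$ and*
$$|\{z_1,\dots,z_j\}\cap H|\ge g(j)-c\qquad\text{for all }j\le n.\tag{2}$$

*Proof.* Set $j_0=0$ and $j_i=\phi^{(i)}(c)$ for $i\ge1$. The runs $I_i=\{j_i+1,\dots,j_{i+1}\}$, for $i\ge0$, are nonempty and partition $\mathbb N$. The definition of $\phi$ gives
$$g(j_{i+1})-c>j_i\qquad(i\ge0).\tag{3}$$

Form a forest on $\mathbb N$ whose roots are the members of $I_0$ and in which the children of $i$ are the members of $I_i$. Children exceed their parent because $j_i\ge i$. The first $\ell$ levels form an interval $\{1,\dots,n_\ell\}$, where
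$$n_0=0,\qquad n_{\ell+1}=j_{n_\ell+1}=\phi^{(n_\ell+1)}(c).$$
Induction gives $n_\ell\le\Phi^{(\ell)}(c)$. Keep the first $k$ levels and put $n=n_k$. Every root-to-leaf branch now has $k$ nodes.

List the branches $P_1,\dots,P_r$ in depth-first order, so that the branches through any node are consecutive. Starting from $T_0=T$, we assign a label $z_j$ to each node $j$. At step $i$, give the unlabelled nodes of $P_i$ distinct unused labels from $\langle T_{i-1}\rangle\setminus F$, which is infinite by Lemma 2.3. Let $T_i$ be the set of labels on $P_i$.

A node of $P_i$ labelled at an earlier step lies on $P_{i-1}$, so its label belongs to $T_{i-1}\subseteq\langle T_{i-1}\rangle$. Therefore
$$T=T_0\preceq T_1\preceq\dots\preceq T_r=:T',$$
and all labels lie in $\langle T\rangle\setminus F$.

Suppose $H$ satisfies (2). By (3), every run contained in $\{1,\dots,n\}$ has a node whose label is in $H$. Choose such a root, then such a child, and continue to a leaf. This gives a branch with $T_i\subseteq H$. If $d(H)\le k$, then $T_i$ certifies $H$, and so does $T'$ by (1). □

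*Proof of sufficiency in Theorem 3.2.* In (a), the algorithm of Theorem 2.2 works under every guarantee. For (b), fix a profile $d$ achievable without replay.

The algorithm runs in phases indexed by $k=2,4,8,\dots$. Phase $k$ starts with a set $T$ of size $k/2$. Phase $2$ starts when $x_1$ arrives, with $T=\{x_1\}$. At the start of phase $k$, let $F$ be the set of all inputs and outputs so far, and apply Lemma 3.3 with
$$c=c_k:=\Phi^{(2k-4)}(3).$$
After reading each input, use the first applicable rule.

1. If $|A_t|=k$, end the phase and pass $A_t$ to the next phase.
2. If $z_1,\dots,z_n\in S_t$, end the phase and pass $T'$ to the next phase.
3. Output the first $z_j$ outside $S_t$.

When a phase ends, the next one starts in the same round. It has fewer fresh inputs than its index, and its labels are unseen, so it produces that round's output by rule 3. Each round adds at most one fresh input, so $|A_t|\le k$ throughout phase $k$.

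We claim that $|F|+k\le c_k$ at the start of phase $k$. This holds for $k=2$. Until phase $k$ ends, all inputs and outputs lie in $F\cup A_t\cup\{z_1,\dots,z_n\}$, which has at most $c_k+n$ elements. Moreover,
$$c_k+n+2k\le4\Phi^{(k)}(c_k)\le\Phi^{(2k)}(c_k)=c_{2k}.$$
This proves the claim by induction. It also shows that $q_t<c_{2k}$ throughout phase $k$.

Now suppose that a phase $k\ge d(L)$ ends and that the guarantee has held so far. We show that the set passed on certifies $L$. Under rule 1, it is a $k$-element subset of $L$. Under rule 2, fix $j\le n$ and let $s$ be the first round with $z_1,\dots,z_j\in S_s$. Before round $s$, this phase has output only strings among $z_1,\dots,z_j$. Hence $S_s\subseteq F\cup A_s\cup\{z_1,\dots,z_j\}$, and
$$g(j)\le g(q_s)\le v_s\le c_k+|\{z_1,\dots,z_j\}\cap L|.$$
Thus $L$ satisfies (2), and $T'$ certifies $L$. Under either rule, the outputs of the next phase are unseen members of the closure of a certificate for $L$, so they are correct.

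Let $k_0\le2d(L)$ be the least phase index that is at least $d(L)$. If $q_t\ge\Phi^{(8d(L))}(3)\ge c_{2k_0}$, then $o_t$ is produced in a phase after phase $k_0$. It is therefore correct. □

*Proof of necessity in Theorem 3.2.* An adversary that supplies only target strings obeys every guarantee. Together with Lemma 2.3, this proves necessity in (b).

For (a), suppose $g\le b$ with $b\in\mathbb N$, and let an algorithm $G$ achieve a profile $d$ under $g$. Define $G'$ to output $x_1$ while $q_t<b$ and $G(x_1,\dots,x_t)$ afterwards. Against any replay adversary for $G'$, the first $b$ distinct inputs are valid. Hence $v_t\ge\min\{q_t,b\}\ge g(q_t)$ in every round. Every input is also either valid or an earlier output of $G$ on the same sequence. Thus $G'$ achieves $\max\{d,b\}$ under unrestricted replay, and Theorem 2.2 gives (E). □

## 4 Bounding Threshold Profiles

The algorithm above uses $O(d(L))$ iterations of $\Phi$. We show that this number is optimal up to a constant factor whenever the guarantee permits a fixed fraction of invalid inputs.

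We use a free closure system on $U=\mathbb N$. Choose pairwise disjoint infinite sets $Z_T\subseteq\{x:x>\max T\}$, one for each nonempty finite $T$. Call $H$ *$k$-closed* if $Z_T\subseteq H$ for every finite $T\subseteq H$ with $|T|\ge k$. Let $\mathcal C^*$ consist of the infinite sets that are $k$-closed for some $k\in\mathbb N$, and let $d^*(H)$ be the least such $k$. Outputting a member of $Z_{S_t}$ achieves $d^*$ without replay. Note that $U\in\mathcal C^*$.

**Theorem 4.1.** *For each $0<\alpha<1$ there is $\gamma>0$ with the following property. Let $g$ be an unbounded guarantee with $g(q)\le\alpha q$ for all large $q$, and let $d$ be $g$-achievable for $\mathcal C^*$. For every sufficiently large $k$, some $H\in\mathcal C^*$ satisfies*
$$d^*(H)\le k\qquad\text{and}\qquad d(H)>\Phi^{(\lfloor\gamma k\rfloor)}(3).$$

Fix $k$. If $x\in Z_T$ with $|T|\ge k$, call the members of $T$ the *premises* of $x$. Call every other string *terminal*. A *descent* starts at some string and repeatedly moves to a premise until it reaches a terminal string. Descents are decreasing and hence finite.

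The complement of any union $X$ of descents is $k$-closed. Indeed, if $X$ meets $Z_T$ with $|T|\ge k$, then it also meets $T$. To make a late output incorrect, we will delete a descent that starts there and removes few earlier inputs at every scale.

Two lemmas guide this descent. They concern the following *selection game* on a finite set of integers. An opponent repeatedly offers a $D$-element subset, all of whose members are smaller than every element picked so far. We must pick one member of each offer.

**Lemma 4.2.** *Given nonnegative weights $\omega$ with total $W$, there is a strategy whose picks have total weight at most $2W/\sqrt D$.*

*Proof.* Put $h=\sqrt D$ and $\lambda(y)=\sum_{x<y}\omega(x)$. Associate with $y$ the real intervals
$$\sigma(y)=[\lambda(y),\lambda(y)+\omega(y)),\qquad \sigma^+(y)=[\lambda(y),\lambda(y)+h\omega(y)).$$
Given an offer $Y$, let $u=\max Y$ and $e=\lambda(u)+\omega(u)$.

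If some $y\in Y$ has $\lambda(y)+h\omega(y)\le e$, pick it. Then $\sigma^+(y)\subseteq[\lambda(y),e)\subseteq[0,W)$, and the value of $e$ for any later offer is at most $\lambda(y)$. The intervals $\sigma^+(y)$ of these picks are therefore disjoint, so these picks have total weight at most $W/h$.

Otherwise pick $u$. In this case $\sigma(u)\subseteq\sigma^+(y)$ for all $D$ members $y\in Y$. The intervals $\sigma^+$ have total length $hW$, so the points covered at least $D$ times have measure at most $hW/D=W/h$. The intervals $\sigma(u)$ are disjoint, so these picks also have total weight at most $W/h$. □

**Lemma 4.3.** *Let $0<\varepsilon<1$ and $D\ge36/\varepsilon^2$. Let $R_1,\dots,R_m$ be disjoint finite sets of integers, each of size at least $54m^2/\varepsilon^3$. In the selection game on their union, some strategy picks at most $\varepsilon|R_i|$ elements from every $R_i$.*

*Proof.* Put $\rho=\varepsilon/3$ and $\eta=\rho^2/m$, so that $\eta|R_i|\ge1$. For each $i$, cut the number line just after every $\lfloor\eta|R_i|\rfloor$-th element of $R_i$. There are at most $2m/\eta=2m^2/\rho^2$ cuts. They divide the union into blocks, each containing at most an $\eta$-fraction of every $R_i$.

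If an offer meets two blocks, pick its minimum. All later offers lie below the cuts just crossed. Hence the number of such picks is at most $2m^2/\rho^2$, which is at most $\rho|R_i|$ for every $i$.

Call the other offers and their picks *internal*. They visit the blocks in decreasing order. For a block $J$, define
$$\delta_i(J)=\frac{\#\{\text{internal picks in }J\cap R_i\}-\rho|J\cap R_i|}{|R_i|}.$$
Let $e_i$ be the sum of $\delta_i$ over the blocks above $J$, and write $e_i^+=\max\{e_i,0\}$. These values are determined by the time of the first internal offer in $J$. Within $J$, use Lemma 4.2 with weight $e_i^+/|R_i|$ on each element of $J\cap R_i$. Since $2/\sqrt D\le\rho$, we obtain $\sum_ie_i^+\delta_i(J)\le0$. This also holds if $J$ receives no internal offer. Consequently,
$$\sum_i\big((e_i+\delta_i(J))^+\big)^2\le\sum_i\big(e_i^++\delta_i(J)\big)^2\le\sum_i(e_i^+)^2+\sum_i\delta_i(J)^2.$$

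We have $|\delta_i(J)|\le|J\cap R_i|/|R_i|\le\eta$, so $\sum_{i,J}\delta_i(J)^2\le m\eta=\rho^2$. Summing the displayed inequality over the blocks shows that $\sum_J\delta_i(J)\le\rho$ for every $i$. Thus $R_i$ contains at most $2\rho|R_i|$ internal picks, and at most $3\rho|R_i|$ picks in all. □

*Proof of Theorem 4.1.* Fix an algorithm achieving $d$ under $g$. Present $1,\dots,d(U)$ and then always replay the latest output. Call the resulting input sequence $w_1,w_2,\dots$. It obeys the guarantee for target $U$, so all outputs from round $d(U)$ onward are unseen. Hence the $w_t$ are distinct and $q_t=t$.

We first divide the inputs into scales. Put $\varepsilon=(1-\alpha)/2$ and $D=\lceil36/\varepsilon^2\rceil$, and fix $1<\theta<(1-\varepsilon)/\alpha$. Choose an integer $a_0\ge d(U)$ such that $g(\lceil\theta a\rceil)\le(1-\varepsilon)a$ for all $a\ge a_0$. Define
$$a_{i+1}=\max\{q:g(q)\le(1-\varepsilon)a_i\},\qquad R_i=\{w_t:a_{i-1}<t\le a_i\}.$$
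Then $a_{i+1}\ge\theta a_i$ and $|R_i|\ge(1-1/\theta)a_i$. Set
$$C=\frac{54}{\varepsilon^3(1-1/\theta)},\qquad \psi(m)=\Big\lfloor\sqrt{a_m/C}\Big\rfloor.$$
The sets $R_i$ with $m<i\le\psi(m)$ satisfy the size hypothesis of Lemma 4.3.

Next we compare $\psi$ with $\Phi$. Fix an integer $s\ge2$ with $(1-\varepsilon)\theta^{s-2}\ge2$. Since $a_{i+s}>a_{i+s-1}$, we have $g(a_{i+s})>(1-\varepsilon)a_{i+s-2}\ge2a_i$. Thus $a_{i+s}\ge\phi(a_i)$. Together with $a_m\ge m$, this gives $a_{m+s(m+1)}\ge\Phi(m)$.

The function $\psi$ grows at least exponentially. We can therefore choose $m_0\ge3$ such that $\psi(m)\ge\max\{m+s(m+1),\,C(m+1)^2\}$ for all $m\ge m_0$. For these $m$,
$$\psi^{(3)}(m)\ge C\big(\psi^{(2)}(m)+1\big)^2>a_{\psi(m)}\ge\Phi(m).\tag{4}$$
Put $m_\ell=\psi^{(\ell)}(m_0)$. Let *band* $\ell$ be the union of the $R_i$ with $m_{\ell-1}<i\le m_\ell$.

Let $p=a_{m_0}$. For $k\ge p+D$, put $b=\lfloor(k-p)/D\rfloor$ and $N=a_{m_b}$. Construct a descent $X$ from $w_{N+1}$ as follows. If the current nonterminal string has a premise outside $\{w_1,\dots,w_N\}$, move there. Otherwise at least $k-p\ge Db$ of its premises lie in bands $1,\dots,b$, so one band contains $D$ of them. Offer these to that band's strategy from Lemma 4.3 and move to its pick. All offers are legal because the descent decreases.

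The set $X$ avoids $w_1,\dots,w_p$ and contains at most $\varepsilon|R_i|$ elements of each $R_i$ with $i\le m_b$. Its complement $H$ belongs to $\mathcal C^*$ and has $d^*(H)\le k$. Since $H$ contains the initial sample, the interaction is legal for target $H$.

It also obeys the guarantee through round $N$. For $t\le p$ we have $v_t=t$. For $a_i<t\le a_{i+1}\le N$ we have
$$v_t\ge(1-\varepsilon)a_i\ge g(a_{i+1})\ge g(t).$$
However, $o_N=w_{N+1}\notin H$. By (4),
$$d(H)>N\ge m_b\ge\Phi^{(\lfloor b/3\rfloor)}(3).$$
This proves the theorem with $\gamma=1/(4D)$. □

## 5 Countable and Uncountable Collections

The proof of Theorem 3.2 uses the guarantee in many earlier rounds. We now leave the adversary unrestricted and ask for correctness whenever enough inputs are valid in the current round. Say that an algorithm is *$g$-responsive* with profile $d$ if it is correct in every round with $q_t\ge d(L)$ and $v_t\ge g(q_t)$.

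### 5.1 Countable Collections

Every countable collection meets this stronger requirement.

**Theorem 5.1.** *For every countable collection and every unbounded guarantee $g$, there is a deterministic $g$-responsive algorithm.*

We prove this in Appendix A.2 by derandomization.

### 5.2 Uncountable Collections

The collection $\mathcal C^*$ shows that countability cannot be dropped.

**Proposition 5.2.** *Let $0<\alpha<1$, and consider a deterministic algorithm with a finite threshold for the target $U$. There are $H\in\mathcal C^*$ and a replay interaction for $H$ with distinct inputs such that $v_t\ge\alpha q_t$ and $o_t\notin H$ for infinitely many $t$.*

*Proof.* Let $p$ be the threshold for $U$, and construct $w_1,w_2,\dots$ as in Theorem 4.1. Write $W_N=\{w_1,\dots,w_N\}$. Choose an integer $D\ge3/(1-\alpha)$ and consider descents for $k=p+D$.

For every $N\ge p$, there are descents $X_N^1,\dots,X_N^D$ from $w_{N+1}$ that avoid $W_p$ and pairwise share only their first string. If $w_{N+1}$ is terminal, take $D$ trivial descents. Otherwise use Menger's theorem: in a finite digraph, two vertex sets are joined by $D$ disjoint paths unless fewer than $D$ vertices meet all paths between them. Apply it to the premises of $w_{N+1}$ and the terminal strings, within $\{1,\dots,w_{N+1}-1\}\setminus W_p$. Every nonterminal string has at least $D$ premises outside $W_p$, so any $D-1$ vertices can be avoided.

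Pass to an infinite sequence of values of $N$ along which each $X_N^j$ converges pointwise to a set $X^j$. The limits are pairwise disjoint, since the starting strings $w_{N+1}$ are distinct. By averaging, some fixed $j$ satisfies
$$|(X_N^j\cup X^j)\cap W_N|\le2N/D$$
for infinitely many of these $N$. Among them, choose $N_1<N_2<\cdots$ so that for every $r\ge2$,
$$X_{N_r}^j\cap W_{N_{r-1}}=X^j\cap W_{N_{r-1}},\qquad \sum_{\ell<r}|X_{N_\ell}^j|\le N_r/D.$$
Then $X=\bigcup_rX_{N_r}^j$ satisfies $|X\cap W_{N_r}|\le3N_r/D\le(1-\alpha)N_r$ for every $r$. Its complement $H$ is infinite, is $k$-closed, and contains $W_p$. The interaction is thus legal for $H$, and the rounds $N_r$ have the required properties. □

In particular, $\mathcal C^*$ has no deterministic $g$-responsive algorithm for $g(q)=\lceil\alpha q\rceil$. The interaction above also obeys the unbounded guarantee $q\mapsto|W_q\cap H|$. Hence no single deterministic algorithm for $\mathcal C^*$ serves all unbounded guarantees, and the algorithm in Theorem 3.2(b) must depend on $g$.

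## A Randomization

Anonymous (2026, Theorem C.6) showed that, under unrestricted replay, algorithms that succeed with probability one achieve no more profiles than deterministic ones. Here we allow a positive failure probability. The target is fixed in advance, and the adversary may adapt to all earlier outputs.

### A.1 Thresholds with Positive Failure Probability

Two applications of $\phi$ now replace the $\Theta(d(L))$ applications of $\Phi$.

**Theorem A.1.** *Let $\mathcal C$ be any collection, let $d$ be achievable without replay, let $g$ be an unbounded guarantee, and let $0<\delta<1$. There is a randomized algorithm such that, for every target $L$ and every replay adversary, with probability at least $1-\delta$ it is correct in all rounds satisfying*
$$q_t\ge\phi(\phi(d(L)))\qquad\text{and}\qquad v_t\ge g(q_t).$$

For $g(q)=\lceil\alpha q\rceil$, this threshold is at most $9d(L)/\alpha^2$. The saving comes from building a long chain of certificates internally and outputting only one random string from the construction.

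**Lemma A.2.** *Let $d$ be achievable without replay, let $T\ne\varnothing$ and $F$ be finite, let $k\ge|T|$, and let $0<\eta<1$. There is a random pair $(z,T')$ with $z\in\langle T\rangle\setminus F$, $T\preceq T'$ and $|T'|=k$ such that every $H\in\mathcal C$ with $d(H)\le k$ satisfies*
$$\Pr[z\in H\text{ and }T'\not\subseteq H]\le\eta.$$

*Proof.* Put $n=\lceil4k/\eta\rceil$, $\pi=(\eta/4)^k$ and $M=\lceil2/(\pi\eta)\rceil$. Start with $T_0=T$. For $i=1,\dots,M$, let $B_i$ consist of the first $n$ strings of $\langle T_{i-1}\rangle\setminus F$ in a fixed enumeration of $U$, and let $T_i$ be a uniformly random $k$-element subset of $B_i$. Then $T_{i-1}\preceq T_i$. Set $T'=T_M$. Choose an index $i$ uniformly, and then choose $z$ uniformly from $B_i$.

Fix $H$ with $d(H)\le k$, and call $B_i$ *rich* if $|B_i\cap H|\ge\eta n/2$. Given the earlier choices, a rich block yields $T_i\subseteq H$ with probability at least $(\eta/2-k/n)^k\ge\pi$. Let $Y$ count the indices $i$ for which $B_i$ is rich and none of $T_1,\dots,T_{i-1}$ lies in $H$. Then
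$$\pi\,\mathbb E[Y]\le\sum_{i=1}^M\Pr[i\text{ is the first positive index with }T_i\subseteq H]\le1.$$

If $T'\not\subseteq H$, then (1) shows that none of $T_1,\dots,T_M$ lies in $H$. In that case $Y$ counts all rich blocks, so the probability of $z\in H$, given the chain, is at most $\eta/2+Y/M$. The probability in the lemma is therefore at most $\eta/2+1/(\pi M)\le\eta$. □

*Proof of Theorem A.1.* The algorithm answers a repeated input by repeating its last output. Such a round changes neither $S_t$ nor $A_t$, so we may assume $q_t=t$. The algorithm maintains a set $T$ and does the following in round $t$.

1. If $2|A_t|\ge g(t)$, *restart* by setting $T=A_t$. Round $1$ is always a restart.
2. Draw $(z,T')$ from Lemma A.2 with $k=t$, $F=S_t$ and $\eta=\delta2^{-t}$. Output $z$ and replace $T$ by $T'$.

We always have $|T|\le t$, so the lemma applies. Every output is unseen. By (1), once $T$ certifies $L$, all further outputs are valid until the next restart.

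Put $m=d(L)$. By the lemma and a union bound, the following holds with probability at least $1-\delta$:
$$\text{for every } j\ge m,\ \text{ if } o_j\in L,\text{ then }T\text{ certifies }L\text{ at the end of round }j.\tag{5}$$

Assume (5) and put $u=\phi(m)$. Suppose that $t\ge\phi(u)$ and $o_t\notin L$. We show that $v_t<g(t)$.

Let $s\le t$ be the last restart. The set $A_s\subseteq L$ does not certify $L$, so $|A_s|<m$. Hence $g(s)<2m$, which gives $s<u<t$. In particular, round $t$ is not a restart, so $|A_t|<g(t)/2$.

No output $o_j$ with $u\le j<t$ is valid. Otherwise (5), together with the absence of later restarts, would make $o_t$ valid. Every valid input is therefore fresh or among $o_1,\dots,o_{u-1}$. Since $g(t)>2u$,
$$v_t<g(t)/2+u<g(t).\qquad\square$$

### A.2 Proof for Countable Collections

When only finitely many languages have thresholds below each bound, one outcome of Lemma A.2 works for all of them.

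*Proof of Theorem 5.1.* List $\mathcal C$ without repetition as $L_1,L_2,\dots$. Choose $d(L_i)\ge i$ larger than the size of every finite set obtained by intersecting some of $L_1,\dots,L_i$.

This profile is achievable without replay. Indeed, suppose $\langle T\rangle$ were finite, and let $L_i$ be the language of largest index certified by $T$. Then $|T|\le|\langle T\rangle|<d(L_i)\le|T|$, which is impossible.

At most $t$ languages have $d(H)\le t$. In step 2 of the preceding algorithm, apply Lemma A.2 with $\eta=1/(2t)$. By a union bound, some outcome satisfies $z\in H\Rightarrow T'\subseteq H$ for all these languages at once. Use that outcome. Then (5) holds for every target, and the same analysis shows that the algorithm is $g$-responsive with profile $L\mapsto\phi(\phi(d(L)))$. □
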